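# The Optimal Communication Complexity of Federated Learning under Arbitrary Device Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning server cannot choose which devices are available, yet most accelerated convergence guarantees assume that the active devices are sampled at random. We determine what is achievable when all that is known is that at least $K$ of the $N$ devices respond in each round. Suppose that the local objectives are smooth and convex, and that the average objective of each round's active devices has condition number at most $\kappa$. We show that

$$\Theta\Big(\sqrt\kappa+\kappa\sqrt{1-K/N}\Big)$$

rounds are necessary and sufficient for each constant-factor reduction of the optimization error. The upper bound is attained by a restarted Nesterov method, which also has linear speedup in $K$ and the smallest possible bias from non-i.i.d. data, up to constants. The lower bound matches it up to a universal constant once $N-K$ is polylogarithmic in $\kappa$. It holds on overparameterized least squares, for all randomized algorithms with arbitrarily many local steps. In particular, no algorithm can accelerate if a fixed fraction of the devices may be absent. We also obtain the optimal rate for convex objectives, and show that a single absent device can raise the complexity from $\sqrt\kappa$ to $\kappa^{2/3}$.

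## 1 Introduction

Federated learning (FL) trains one model on data held by many devices, which exchange messages with a server in rounds (McMahan et al., 2017; Kairouz et al., 2021). Rounds are usually the scarce resource. Two features make it difficult to say how many are needed.

1) **Data heterogeneity:** devices have different objectives, and no single device needs to hold enough data to identify the model.

2) **System heterogeneity:** only some devices respond in a given round, and the server does not choose which.

Qu et al. (2023) asked whether these two features together change the communication complexity of distributed optimization, and what momentum contributes when both are present. They proved linear speedup for Federated Averaging (FedAvg) and its Nesterov variant, with the same guarantees for both, and studied geometric convergence on overparameterized problems. Like Li et al. (2020) and Karimireddy et al. (2020), they model system heterogeneity by independent, unbiased sampling.

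Under that model, acceleration is now known to be possible: if a constant fraction of the devices is sampled, $\tilde O(\sqrt\kappa)$ rounds suffice (Grudzień et al., 2023; Condat et al., 2023). Random sampling, however, ensures that an absent device returns almost immediately, whereas a real device may be away for one round or for a thousand. Without a model of availability, the best bounds we know of are the $O(\kappa)$ rounds of gradient descent and the $\Omega(\sqrt\kappa)$ rounds needed under full participation.

Can momentum help when participation is arbitrary? How does the answer depend on the number of absent devices? Can local computation or server memory make up for them? This paper answers these questions with matching bounds, summarized in Table 1.

| Participation | Strongly convex: rounds to halve the error | Convex: error after $R$ rounds |
|---|---|---|
| Full (classical) | $\Theta(\sqrt\kappa)$ | $\Theta(1/R^2)$ |
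| Arbitrary (previously) | $\Omega(\sqrt\kappa)$ and $O(\kappa)$ | $\Omega(1/R^2)$ and $O(1/R)$ |
| Arbitrary (this paper) | $\Theta(\sqrt\kappa+\kappa\sqrt\varepsilon)$ | $\Theta(1/R^2+\sqrt\varepsilon/R)$ |

*Table 1: Optimal rates for overparameterized problems with exact gradients. Here $\varepsilon=1-K/N$. The lower bounds in the last row require $N-K$ to be at least polylogarithmic. The convex error is defined in Section 3.2.*

### 1.1 Our Contributions

Throughout, let

$$\varepsilon=1-\frac KN,\qquad \tau=\sqrt\kappa+\kappa\sqrt\varepsilon .$$

First, we give a Nesterov method whose optimization error after $R$ rounds decays as $\exp(-\Omega(R/\tau))$ for every participation pattern (Theorem 1). Its statistical error is $O(1/KT)$, where $T$ is the number of local gradient computations. We need no bounded gradients and no bound on how long a device stays away. Theorem 2 treats convex objectives.

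Second, we prove that no algorithm improves on $\tau$ by more than a constant factor (Theorem 3). This is our main result. The hard problem has no noise, and one model fits all of its data exactly. Every large set of devices defines a well-conditioned objective, and the algorithm may know the participation pattern in advance. Even so, if one percent of the devices can be absent, order $\kappa$ rounds are necessary.

Third, we determine the complexity when the number $s$ of absent devices is fixed and $\kappa$ is large. It is $\Theta(\sqrt{N^s\kappa})$, with constants depending on $s$ (Theorem 4).

### 1.2 Connections with Distributed and Decentralized Optimization

Minimax rates are known for full participation with identically distributed data, both under bounded variance (Woodworth et al., 2021) and in several oracle models under interpolation (Novoselov et al., 2026). For heterogeneous data, Arjevani and Shamir (2015) showed that local computation cannot beat $\sqrt\kappa$ rounds.

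Irregular participation has been studied by Gu et al. (2021), Wang and Ji (2022), and Yang et al. (2022). Karakus et al. (2019) and Liu et al. (2023) allow arbitrary stragglers when the data are redundant, which is closest to our setting. These guarantees are not accelerated. Gürbüzbalaban et al. (2026) retain acceleration under a fixed delay, and Gaucher et al. (2026) study acceleration with Byzantine devices through inexact gradients.

The closest lower bounds come from decentralized optimization. Kovalev et al. (2021) showed that consensus cannot be accelerated on arbitrarily changing networks, and Metelev et al. (2023) proved lower bounds for slowly rewired networks. There the adversary can create new edges. Ours must fix all the data at the outset and can only withhold a small part of it in each round.

## 2 Setup

We consider the problem

$$\min_w\ F(w)=\frac1N\sum_{k=1}^NF_k(w).$$

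Algorithms start at the origin, and $F$ has a minimizer $w^*$ with $\|w^*\|\le D$. For a set $S$ of devices, write $F_S=\frac1{|S|}\sum_{k\in S}F_k$.

The devices active in round $r$ form the *cohort* $S_r$. The sequence $S_1,\dots,S_R$ is fixed but arbitrary, subject to $|S_r|\ge K$. In our upper bounds, an active device computes at most $E$ stochastic gradients per round, and $T=ER$. The letters $c$ and $C$ denote positive universal constants, which we have not optimized.

### 2.1 The Anchored Nesterov Algorithm

The algorithm runs in epochs of $m$ rounds. Consider an epoch with starting point $y$ and learning rate $\alpha$, and number its rounds $t=1,\dots,m$. Its first cohort $S=S_1$ is the *anchor*. Set $w_1=v_0=y$.

In round $t$, each device $k\in S\cap S_t$ computes the average $g_{t,k}$ of $E$ stochastic gradients at $w_t$. The server then performs the updates

$$g_t=\frac1{|S|}\Big(\sum_{k\in S\cap S_t}g_{t,k}+\sum_{k\in S\setminus S_t}g_{1,k}\Big),$$

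$$v_t=w_t-\frac{2t}{t+1}\,\alpha g_t,\qquad w_{t+1}=v_t+\frac{t-1}{t+2}(v_t-v_{t-1}).\tag{1}$$

The next epoch starts at $y^+=(y+v_m)/2$. We write $\bar v$ for the average of $v_1,\dots,v_m$ with weights proportional to $t^2(t+1)$.

An absent member of the anchor is thus represented by its gradient at the start of the epoch. Substituting old gradients for missing ones is standard (Gu et al., 2021). Each device sends one vector per round. If it sends $g_{t,k}-g_{1,k}$ for $t\ge2$, the server needs only the sum of the messages.

The epoch length depends on

$$\delta=\min\{1,(N-K)/K\},$$

which satisfies $\varepsilon\le\delta\le2\varepsilon$. Any two cohorts satisfy $|S\setminus S'|\le\delta|S|$. We read $\delta^{-1/2}$ as $\infty$ when $\delta=0$.

### 2.2 Assumptions

**Assumption 1 (Smoothness and convexity).** Each $F_k$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Strongly convex cohorts).** Each $F_{S_r}$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

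**Assumption 3 (Bounded variance).** Given the past, the stochastic gradients of a round are independent and unbiased, and each has variance at most $\sigma^2$.

Assumption 2 is weaker than the common requirement that each $F_k$ be strongly convex. It asks only that the active devices together determine a model.

We measure data heterogeneity at the optimum alone:

$$\zeta^2=\frac1N\sum_k\|\nabla F_k(w^*)\|^2 .$$

A problem is *overparameterized* if $w^*$ has zero loss on every device (Ma et al., 2018). In that case $\zeta=0$.

## 3 Linear Speedup Analysis of the Anchored Nesterov Algorithm

Proofs for this section are in Appendix A.

### 3.1 Strongly Convex and Smooth Objectives

**Theorem 1.** *Let $m=\lfloor\min\{\delta^{-1/2},\sqrt\kappa\}\rfloor$, $J=\lfloor R/m\rfloor$ and $\bar\theta=m(m+1)/(12800\kappa)$. Run epochs $j=0,\dots,J-1$ with learning rates*

$$\alpha_j=\frac1{400L}\cdot\frac{2}{2+\bar\theta\,(j-\lceil J/2\rceil)_+},$$

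*and let $y_J$ be the resulting point. Under Assumptions 1–3, for every cohort sequence,*

$$\mathbb E\|y_J-w^*\|^2\le C\left(D^2e^{-cR/\tau}+\frac{\sigma^2}{\mu^2KT}+\frac{N-K}{K}\cdot\frac{\zeta^2}{\mu^2}\right).$$

Multiplying by $L/2$ gives a bound on $\mathbb EF(y_J)-F(w^*)$.

**Proof sketch.** Each epoch minimizes its anchor objective $F_S$. The absent devices account for a part of $F_S$ that is only $\delta L$-smooth, so their old gradients remain accurate for a total step length of order $1/(\delta L)$. Nesterov's method covers this length in order $\delta^{-1/2}$ rounds. The accumulated error is a small multiple of the squared distance travelled, and the half step at the end of the epoch cancels it. Different epochs have different objectives, so we link them through the distance to $w^*$.

This argument draws on the relative-error proximal methods of Solodov and Svaiter (1999) and on gradient sliding (Lan, 2016). It also uses the observation of d'Aspremont (2008) that gradient errors need not accumulate in accelerated methods.

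**Linear speedup.** The second term decreases in proportion to the number of active devices. It is the minimax error for estimating a Gaussian mean from $KT$ samples, so it cannot be improved when it is below $D^2$.

**Discussion on $\zeta$.** The third term vanishes for overparameterized problems. Otherwise it is unavoidable, by an argument familiar from Byzantine-robust learning (Karimireddy et al., 2022). Let $K$ devices with objective $\frac\mu2w^2$ always be active. Let the others, with objective $\frac\mu2(w\mp b)^2$, never be active. Then $w^*=\pm\varepsilon b$ and $\zeta^2=\mu^2\varepsilon(1-\varepsilon)b^2$. The sign cannot be detected, so for one choice of sign the expected squared error is at least $\varepsilon^2b^2=\frac{N-K}K\frac{\zeta^2}{\mu^2}$.

**Communication complexity.** The first term falls below the second after $O(\tau\log(2+\mu^2D^2KT/\sigma^2))$ rounds. The fully accelerated count $\tilde O(\sqrt\kappa)$ is retained when $\varepsilon=O(1/\kappa)$. For larger $\varepsilon$, momentum saves a factor of order $1/\sqrt\varepsilon$ over gradient descent.

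**Comparison with related works.** Under unbiased sampling, the bounds of Qu et al. (2023) have no bias term, but they use bounded gradients and order $T$ rounds. If gradient dissimilarity is bounded uniformly in $w$, absent devices cause only a bounded absolute error. Acceleration is then possible down to a floor set by that uniform bound (see Gaucher et al., 2026). No such bound holds for least squares with distinct local Hessians. Our floor depends only on the gradients at $w^*$.

### 3.2 Convex Smooth Objectives

Without Assumption 2, the active devices may carry no information about those that never respond. We therefore ask an algorithm to return a model $\hat w$ and one of the cohorts $\hat S\in\{S_1,\dots,S_R\}$, and we measure

$$\mathrm{Gap}=F_{\hat S}(\hat w)-F_{\hat S}(w^*).$$

When $K=N$, this is the usual optimality gap. For overparameterized problems, it is the average training loss on a set of at least $K$ devices.

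**Theorem 2.** *Let $m=\lfloor\min\{\delta^{-1/2},R\}\rfloor$. Run $J=\lfloor R/m\rfloor$ epochs with*

$$\alpha=\min\left\{\frac1{400L},\ \frac{D}{(m+1)\sigma}\sqrt{\frac{KE}R}\right\}.$$

*Return the point $\bar v$ and the anchor of a uniformly random epoch. Under Assumptions 1 and 3,*

$$\mathbb E\,\mathrm{Gap}\le C\left(\frac{LD^2}{R^2}+\frac{\sqrt\varepsilon\,LD^2}{R}+\frac{\sigma D}{\sqrt{KT}}\right).$$

**Choice of $R$ and linear speedup.** With $L$, $D$ and $\sigma$ fixed, the rate $O(1/\sqrt{KT})$ is reached after $O\big((KT)^{1/4}+\sqrt{\varepsilon KT}\big)$ rounds.

## 4 Lower Bounds in Overparameterized Settings

Our lower bounds allow the following general class of *federated algorithms*. In round $r$:

- The server sends arbitrary messages to all devices, including the absent ones.
- Each device adaptively queries exact values, gradients and proximal points of its own objective.
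- The devices in $S_r$ send arbitrary messages to the server.

After $R$ rounds, the server outputs $\hat w$. The algorithm may be randomized, has unlimited memory, and knows the cohort sequence. We require only a finite bound on its total number of queries that does not depend on the dimension. Proofs for this section are in Appendix B.

### 4.1 Optimality of the Convergence Rates

**Theorem 3.** *Let $\kappa\ge128$ and $N-K\ge C\log^3\kappa$. For every federated algorithm with $R$ rounds, there are an overparameterized least-squares problem with $\|w^*\|=D$ and a cohort sequence, satisfying Assumptions 1 and 2, for which*

$$\mathbb E\|\hat w-w^*\|^2\ge\frac{D^2}{22}\,e^{-CR/\tau}.$$

*In this problem, $F_S$ is $\mu$-strongly convex for every set $S$ of at least $\max\{K,255N/256\}$ devices.*

**Proof sketch.** We start from Nesterov's (2004) path, in which each data point links two consecutive coordinates and each round reveals one more coordinate. A path of length $n$ has condition number of order $n^2$.

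We improve its conditioning by adding a shortcut across every dyadic interval. The few devices that hold a shortcut are absent exactly while the algorithm is inside its interval. The algorithm therefore never gains from a shortcut.

A cohort, on the other hand, lacks only a few shortcuts at each scale, and each missing shortcut can be bypassed through its two halves. Long shortcuts are few and can be given large weights, so they need few holders. This makes the cost summable over the scales, and the condition number of every cohort falls to $O(n/\sqrt\varepsilon)$.

**Corollary 1.** *If $N-K\ge C\log^3(2R)$, then for every federated algorithm there are an overparameterized problem satisfying Assumption 1 and a cohort sequence for which*

$$\mathbb E\,\mathrm{Gap}\ge cLD^2\left(\frac1{R^2}+\frac{\sqrt\varepsilon}R\right).$$

**Comparison with random participation.** Take $K=N/2$, with $N$ polylogarithmic in $\kappa$. Under uniform sampling, the server can repeat a query until every device has answered, so Nesterov's method needs $\tilde O(\sqrt\kappa)$ rounds. Under arbitrary participation, $\Omega(\kappa)$ rounds are necessary. FedAvg with one exact gradient step of size $1/L$ contracts the distance to $w^*$ by $1-1/\kappa$ per round when $\zeta=0$. It is therefore minimax optimal in this regime.

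### 4.2 Few Absent Devices

The next result shows that Theorem 3 needs some condition on $N-K$. It also shows that very few absent devices can be costly.

**Theorem 4.** *Let $s=N-K\ge1$ and $M=\sum_{i=0}^s\binom Ni$.*

*(a) Under Assumptions 1 and 2, with $\zeta=0$ and exact gradients, there is a federated algorithm with*

$$\|\hat w-w^*\|^2\le2D^2\exp\big(-cR/\sqrt{M\kappa}\big).$$

*(b) If $N\ge8s$ and $\kappa\ge1024N^{2s+1}$, then the conclusion of Theorem 3 holds with $\tau$ replaced by $\sqrt{(N/4s)^s\kappa}$.*

For $s=1$ and $8\le N\le(\kappa/1024)^{1/3}$, the complexity is thus $\Theta(\sqrt{N\kappa})$. At the upper end of this range it is $\Theta(\kappa^{2/3})$.

## 5 Concluding Remarks

Data heterogeneity and system heterogeneity together do change the communication complexity of FL. They do so even for overparameterized problems, where there is neither bias nor noise at the solution. When a fraction $\varepsilon$ of the devices may be absent, the best possible gain over gradient descent is of order $\min\{\sqrt\kappa,1/\sqrt\varepsilon\}$, and a restarted Nesterov method attains it.

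Our bounds do not settle the case in which $N-K$ is below the threshold of Theorem 3 and $N$ is too large for Theorem 4. The constants in our proofs are also large. It would be useful to know at what problem sizes the predicted behavior appears in practice.

## Appendix A. Proof of Convergence Results for the Anchored Nesterov Algorithm

For an epoch with learning rate $\alpha$, define

$$a_t=\alpha t,\qquad A_t=\sum_{i\le t}a_i=\frac{\alpha t(t+1)}2,\qquad A=A_m,\qquad \bar A=\frac1A\sum_{t=1}^ma_tA_t .$$

Since $a_tA_t\ge(A_t^2-A_{t-1}^2)/2$, we have $A/2\le\bar A\le A$. Let $\bar\sigma^2=\sigma^2/(KE)$.

Both theorems follow from one lemma, whose proof is deferred to Section A.3.

**Lemma 1 (One epoch progress).** *Suppose that Assumptions 1 and 3 hold, $\delta m^2\le1$ and $\alpha\le1/(400L)$. Conditionally on the starting point $y$, an epoch with anchor $S$ satisfies*

$$\mathbb E\|y^+-w^*\|^2\le\|y-w^*\|^2-\bar A\,\mathbb E[F_S(\bar v)-F_S(w^*)]-\frac1{64}\mathbb E\|\bar v-y\|^2+\frac{6A^2\bar\sigma^2}m .$$

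### A.1 Strongly Convex Smooth Objectives

*Proof of Theorem 1.* Since $\nabla F(w^*)=0$,

$$\nabla F_S(w^*)=\sum_k\Big(\frac{\mathbf 1\{k\in S\}}{|S|}-\frac1N\Big)\nabla F_k(w^*).$$

The squares of the coefficients sum to $1/|S|-1/N$. By Cauchy–Schwarz, $\|\nabla F_S(w^*)\|^2\le G^2:=\frac{N-K}K\zeta^2$. Strong convexity and Young's inequality then give

$$F_S(\bar v)-F_S(w^*)\ge\frac\mu4\|\bar v-w^*\|^2-\frac{G^2}\mu .$$

As $m^2\le\kappa$, we have $\mu A\le\mu\alpha m^2\le1/400$. Hence

$$\frac{\mu\bar A}4\|\bar v-w^*\|^2+\frac1{64}\|\bar v-y\|^2\ge\frac{\mu A}8\big(\|\bar v-w^*\|^2+\|\bar v-y\|^2\big)\ge\frac{\mu A}{16}\|y-w^*\|^2 .$$

Let $\theta_j$ be the value of $\mu A/16$ in epoch $j$, and put

$$\Delta_j=\mathbb E\|y_j-w^*\|^2-\frac{16G^2}{\mu^2},\qquad \Lambda=\frac{1536\,\bar\sigma^2}{\mu^2m}.$$

Lemma 1 becomes

$$\Delta_{j+1}\le(1-\theta_j)\Delta_j+\theta_j^2\Lambda .$$

Let $J_0=\lceil J/2\rceil$. For $j\le J_0$ we have $\theta_j=\bar\theta\le1$. Therefore $\Delta_{J_0}\le X+\bar\theta\Lambda$, where $X=D^2e^{-\bar\theta J_0}$.

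Afterwards $\theta_{J_0+i}=2/n_i$, where $n_i=2/\bar\theta+i$. The bound $\Delta_{J_0+i}\le X+4\Lambda/n_i$ holds for $i=0$. It follows for all $i$ by induction, because

$$\Big(1-\frac2n\Big)\frac4n+\frac4{n^2}\le\frac4{n+1}.$$

At the end, $n_i\ge(J+1)/2\ge R/(2m)$, so $4\Lambda/n_i\le C\sigma^2/(\mu^2KT)$.

Finally, $m+1\ge\min\{\delta^{-1/2},\sqrt\kappa\}$ gives $\bar\theta/m\ge c/\tau$. Together with $J_0\ge\frac12(R/m-1)$, this yields $X\le CD^2e^{-cR/\tau}$. ∎

### A.2 Convex Smooth Objectives

*Proof of Theorem 2.* Sum Lemma 1 over the $J$ epochs and divide by $\bar AJ$. Using $\bar A\ge A/2$ and $mJ\ge R/2$, we obtain

$$\mathbb E\,\mathrm{Gap}\le\frac{2D^2}{AJ}+\frac{12A\bar\sigma^2}m\le\frac{8D^2}{\alpha(m+1)R}+6\alpha(m+1)\bar\sigma^2 .$$

Substitute the value of $\alpha$, and use $1/(m+1)\le\sqrt{2\varepsilon}+1/R$. ∎

### A.3 Deferred Proof of the Key Lemma

*Proof of Lemma 1.* Let $f=F_S$, $z_0=y$ and $z_t=z_{t-1}-a_tg_t$. By induction, the updates (1) are equivalent to

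$$A_tw_t=A_{t-1}v_{t-1}+a_tz_{t-1},\qquad A_tv_t=A_{t-1}v_{t-1}+a_tz_t.\tag{2}$$

In particular, $v_m=\sum_t(a_t/A)z_t$. Define

$$V=\sum_{t=1}^m\frac{a_t}A\,\mathbb E\|z_t-y\|^2 .$$

**Step 1: distances from the starting point.** Take the inner product of

$$A_{t-1}(v_{t-1}-y)=A_t(v_t-y)-a_t(z_t-y)$$

with $2(v_t-y)$, and apply Young's inequality on the left. This gives

$$A_t\|v_t-y\|^2-A_{t-1}\|v_{t-1}-y\|^2\le2a_t\langle z_t-y,v_t-y\rangle-a_t\|v_t-y\|^2 .$$

Summing over $t$ and applying Cauchy–Schwarz gives Hardy's inequality,

$$\sum_ta_t\,\mathbb E\|v_t-y\|^2\le4AV.\tag{3}$$

We have $w_1=y$. For $t\ge2$, the point $w_t$ is a convex combination of $v_{t-1}$ and $z_{t-1}$, and $a_t\le2a_{t-1}$. Hence

$$\sum_ta_t\,\mathbb E\|w_t-y\|^2\le10AV.\tag{4}$$

**Step 2: the effect of old gradients.** Write $g_t=\bar g_t+\xi_t+\eta_t$, where

$$\bar g_t=\frac1{|S|}\Big(\sum_{k\in S\cap S_t}\nabla F_k(w_t)+\sum_{k\in S\setminus S_t}\nabla F_k(y)\Big).$$

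Here $\xi_t$ is the noise of the present devices. It has mean zero given the past, and $\mathbb E\|\xi_t\|^2\le\bar\sigma^2$. The term $\eta_t$ is the first-round noise of the absent devices. Since the cohorts are fixed, $\mathbb E\eta_t=0$ and $\mathbb E\|\eta_t\|^2\le\delta\bar\sigma^2$.

For an absent device, smoothness and convexity give

$$F_k(w_t)+\langle\nabla F_k(y),w^*-w_t\rangle\le F_k(w^*)+\frac L2\|w_t-y\|^2 .$$

For a present device we use convexity at $w_t$. Since $|S\setminus S_t|\le\delta|S|$,

$$f(w_t)+\langle\bar g_t,w^*-w_t\rangle\le f(w^*)+\frac{\delta L}2\|w_t-y\|^2,\qquad\|\nabla f(w_t)-\bar g_t\|\le\delta L\|w_t-y\|.\tag{5}$$

**Step 3: one round.** We have $v_t-w_t=\frac{a_t}{A_t}(z_t-z_{t-1})$ and $a_t^2/A_t\le2\alpha$. Smoothness, convexity and (2) therefore give

$$A_tf(v_t)\le A_{t-1}f(v_{t-1})+a_t\big[f(w_t)+\langle\nabla f(w_t),z_t-w_t\rangle\big]+L\alpha\|z_t-z_{t-1}\|^2.\tag{6}$$

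The definition of $z_t$ gives

$$2a_t\langle g_t,z_t-w^*\rangle=\|z_{t-1}-w^*\|^2-\|z_t-w^*\|^2-\|z_t-z_{t-1}\|^2.\tag{7}$$

By (5) and $\|z_t-w_t\|\le\|z_t-y\|+\|w_t-y\|$, the bracket in (6) is at most

$$f(w^*)+\langle\bar g_t,z_t-w^*\rangle+\delta L\big(2\|w_t-y\|^2+\tfrac12\|z_t-y\|^2\big).$$

Both $\langle\xi_t,z_{t-1}-w^*\rangle$ and $\langle\eta_t,y-w^*\rangle$ have mean zero. By Young's inequality,

$$-a_t\,\mathbb E\langle\xi_t+\eta_t,z_t-w^*\rangle\le\tfrac14\mathbb E\|z_t-z_{t-1}\|^2+a_t^2\bar\sigma^2+\frac{a_t}{16A}\mathbb E\|z_t-y\|^2+4a_tA\delta\bar\sigma^2 .$$

Define

$$\Phi_t=A_t\big(f(v_t)-f(w^*)\big)+\tfrac12\|z_t-w^*\|^2 .$$

When the preceding bounds are combined, the coefficient of $\|z_t-z_{t-1}\|^2$ is $L\alpha-\frac14\le0$. Thus

$$\mathbb E[\Phi_t-\Phi_{t-1}]\le a_t\delta L\,\mathbb E\big[2\|w_t-y\|^2+\tfrac12\|z_t-y\|^2\big]+\frac{a_t}{16A}\mathbb E\|z_t-y\|^2+(a_t^2+4a_tA\delta)\bar\sigma^2 .$$

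The right side is nonnegative, so each partial sum is at most the sum over the whole epoch. We have $\delta LA\le1/400$, $\sum_ta_t^2\le2A^2/m$ and $\delta\le1/m$. Together with (4), these show that for every $t\le m$,

$$\mathbb E\Phi_t\le\tfrac12\|y-w^*\|^2+\frac V8+\frac{6A^2\bar\sigma^2}m.\tag{8}$$

**Step 4: the half step.** Since $y^+=\sum_t\frac{a_t}A\cdot\frac{y+z_t}2$, Jensen's inequality and the parallelogram law give

$$\mathbb E\|y^+-w^*\|^2\le\tfrac12\|y-w^*\|^2+\sum_t\frac{a_t}{2A}\mathbb E\|z_t-w^*\|^2-\frac V4 .$$

Average (8) with weights $a_t/A$ and substitute:

$$\mathbb E\|y^+-w^*\|^2\le\|y-w^*\|^2-\sum_t\frac{a_tA_t}A\,\mathbb E[f(v_t)-f(w^*)]-\frac V8+\frac{6A^2\bar\sigma^2}m .$$

The weight of $v_t$ in $\bar v$ is $a_tA_t/(A\bar A)$. By convexity, the sum is at least $\bar A\,\mathbb E[f(\bar v)-f(w^*)]$. This weight is also at most $2a_t/A$, so (3) gives $\mathbb E\|\bar v-y\|^2\le8V$. The lemma follows. ∎

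## Appendix B. Proof of Results for Overparameterized Problems

Split the devices into three pools. Pools $\mathcal P_0$ and $\mathcal P_1$ have $\lceil N/4\rceil$ devices each, and $\mathcal P_2$ has the rest. In all uses below $N\ge8$, so $|\mathcal P_2|\ge N/4$. Fix an integer $s\le\min\{N-K,N/8\}$.

A *gadget* of length $n$ is a weighted multigraph on the nodes $0,\dots,n$ with two kinds of edges:

- *unit edges* $\{i-1,i\}$ for $1\le i\le n$, each of weight $1$;
- *shortcuts* $e$, each with a weight $\omega_e>0$ and a set of holders $\mathcal H_e\subseteq\mathcal P_2$.

An edge $\{i,i'\}$ *crosses* $t$ if $i\le t<i'$. Given a set $S$ of devices, a unit edge has resistance $8$, and a shortcut has resistance $N/(\omega_e|\mathcal H_e\cap S|)$. Let $W$ be the total weight of the gadget. We call the gadget *$\rho$-admissible* if:

1. for each $t$, the shortcuts crossing $t$ have at most $s$ holders altogether;
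2. for each $S$ with $|S|\ge N-s$, every node is joined to node $0$ by a path of total resistance at most $\rho$.

We use the following two lemmas, which are proved in Section B.3.

**Lemma 2 (From gadgets to lower bounds).** *Suppose that there is a $\rho$-admissible gadget of length $n$ with $16W\rho\le\kappa$. For every federated algorithm with $R$ rounds, there are an overparameterized least-squares problem with $\|w^*\|=D$ and cohorts of size at least $N-s$ such that*

$$\mathbb E\|\hat w-w^*\|^2\ge\frac{D^2}{22}\,4^{-R/n}.$$

*The problem satisfies Assumption 1, and $F_S$ is $\mu$-strongly convex whenever $|S|\ge N-s$.*

**Lemma 3 (The dyadic gadget).** *Let $p\ge0$ be an integer with $2(p+1)^3\le s\le N/256$, and let $h=\lceil\sqrt{N/s}\,\rceil$. There is a $C_0h$-admissible gadget of length $n=2^ph$ with $W\le5n$, where $C_0$ is a universal constant.*

### B.1 Optimality of the Convergence Rates

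*Proof of Theorem 3.* Take $s=\min\{N-K,\lfloor N/256\rfloor\}$. If the constant in the hypothesis is large enough, then

$$s\ge(N-K)/512\ge2(1+\log_2\kappa)^3 .$$

In particular, $h=\lceil\sqrt{N/s}\,\rceil\le C/\sqrt\varepsilon$. By Lemma 2, it suffices to find an admissible gadget with $16W\rho\le\kappa$ and $n\ge c\tau$.

The gadget with no shortcuts has $W=n$ and $\rho=8n$. It allows $n=\lfloor\sqrt{\kappa/128}\rfloor\ge c\sqrt\kappa$. If $\kappa<80C_0h^2$, then $\kappa\sqrt\varepsilon\le C\sqrt\kappa$, so this gadget suffices.

Otherwise, let $p\ge0$ be the largest integer with $80C_02^ph^2\le\kappa$. Then $p\le\log_2\kappa$, so Lemma 3 applies. Its gadget has $16W\rho\le\kappa$ and

$$n=2^ph\ge\frac\kappa{160C_0h}\ge c\kappa\sqrt\varepsilon .$$

The longer of the two gadgets has $n\ge c\tau$. ∎

*Proof of Corollary 1.* Apply Theorem 3 with $\kappa=\max\{128,\min\{R^2,R/\sqrt\varepsilon\}\}$, for which $\tau\ge R$. Every cohort objective is $(L/\kappa)$-strongly convex and is minimized at $w^*$. Hence

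$$\mathbb E\,\mathrm{Gap}\ge\frac L{2\kappa}\,\mathbb E\|\hat w-w^*\|^2\ge\frac{cLD^2}\kappa .$$

The choice of $\kappa$ gives $1/\kappa\ge c(1/R^2+\sqrt\varepsilon/R)$. ∎

### B.2 Few Absent Devices

*Proof of Theorem 4.* **(a)** Take $\alpha=1/(4L)$, and define $a_t$ and $A_t$ as in Appendix A. The server keeps one point $z$. For each of the $M$ possible cohorts $S$, it also keeps a counter $t_S$ and a point $v^S$. At the start of a stage, all counters are zero and all points equal the current model $y$.

In each round, the server sends the $M$ points

$$w^S=\frac{A_{t_S}v^S+a_{t_S+1}z}{A_{t_S+1}},$$

and the active devices return their gradients at these points. If the cohort turns out to be $S$, the server increments $t_S$ and sets

$$z\leftarrow z-a_{t_S}\nabla F_S(w^S),\qquad v^S\leftarrow\frac{A_{t_S-1}v^S+a_{t_S}z}{A_{t_S}} .$$

By (6), (7) and convexity, the quantity

$$\sum_SA_{t_S}\big(F_S(v^S)-F_S(w^*)\big)+\tfrac12\|z-w^*\|^2$$

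never increases. Since $\zeta=0$, Assumption 2 gives

$$\sum_SA_{t_S}\|v^S-w^*\|^2\le\|y-w^*\|^2/\mu .$$

After $R_0=\lceil4\sqrt{M\kappa}\,\rceil$ rounds,

$$\sum_SA_{t_S}\ge\frac\alpha2\sum_St_S^2\ge\frac{R_0^2}{8LM}\ge\frac2\mu .$$

The average of the points $v^S$ with weights proportional to $A_{t_S}$ therefore has squared error at most $\frac12\|y-w^*\|^2$. Start the next stage from this average.

**(b)** Let $P=\binom{|\mathcal P_2|}s$, so that $(N/4s)^s\le P\le N^s$. Let $h=\lfloor\sqrt{\kappa/(1024P)}\rfloor\ge1$. Divide a path of length $n=Ph$ into $P$ intervals of length $h$. Span each interval with a shortcut of weight $h$, held by its own $s$-subset of $\mathcal P_2$. The first admissibility condition holds, and $W=2Ph$.

Removing at most $s$ devices leaves at most one shortcut without a holder. Every node can then be reached with at most $2h$ unit edges and at most $P$ shortcuts, so we may take $\rho=16h+PN/h$. This gives

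$$16W\rho=512Ph^2+32P^2N\le\kappa .$$

Apply Lemma 2, noting that $n\ge\sqrt{P\kappa}/64$. ∎

### B.3 Deferred Proofs of Key Lemmas

*Proof of Lemma 2.*

**Step 1: the objectives.** Join copies $b=0,\dots,\lceil R/n\rceil$ of the gadget end to end, so that copy $b$ occupies the nodes $bn,\dots,(b+1)n$. Multiply all weights in copy $b$ by $4^{-b}$. From now on, $\omega_e$ denotes these scaled weights.

Shortcuts keep their holders. The unit edge $\{i-1,i\}$ has holder set $\mathcal H_e=\mathcal P_{i\bmod2}$.

Let $d$ be the last node, and let $\pi_i$ be the total weight of the edges at node $i$. For $w\in\mathbb R^d$, put $x_0=0$ and $x_i=w_i/\sqrt{\pi_i}-1$ for $i\ge1$. Define

$$F_k(w)=\frac L4\sum_{e=\{i,i'\}:\ k\in\mathcal H_e}\omega_e(x_i-x_{i'})^2 .$$

These least-squares objectives all vanish at $w^*=(\sqrt{\pi_i})_{i\ge1}$, and

$$\|w-w^*\|^2=\sum_i\pi_ix_i^2=\sum_{e=\{i,i'\}}\omega_e(x_i^2+x_{i'}^2).$$

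Hence $F_k(w)\le\frac L2\|w-w^*\|^2$, so the Hessian $H_k$ of $F_k$ satisfies $0\preceq H_k\preceq LI$.

**Step 2: strong convexity.** We use the path method of Diaconis and Stroock (1991). Fix $S$ with $|S|\ge N-s$, and let

$$\mathcal E_b=\sum_{e=\{i,i'\}\text{ in copy }b}\omega_e\frac{|\mathcal H_e\cap S|}N(x_i-x_{i'})^2 .$$

Then $F_S(w)\ge\frac L4\sum_b\mathcal E_b$.

A unit edge has at least $N/8$ holders in $S$. Applying Cauchy–Schwarz along the path given by admissibility, every node $i$ of copy $b$ satisfies $|x_i-x_{bn}|\le2^b\sqrt{\rho\mathcal E_b}$. Consequently,

$$|x_i|\le\sqrt\rho\sum_{b'\le b}2^{b'}\sqrt{\mathcal E_{b'}}.$$

Copy $b$ has total weight $4^{-b}W$. Young's convolution inequality now gives

$$\|w-w^*\|^2\le2W\rho\sum_b\Big(\sum_{b'\le b}2^{b'-b}\sqrt{\mathcal E_{b'}}\Big)^2\le8W\rho\sum_b\mathcal E_b .$$

Thus $F_S(w)\ge\frac L{32W\rho}\|w-w^*\|^2\ge\frac\mu2\|w-w^*\|^2$. Since $F_S$ is quadratic and vanishes at $w^*$, it is $\mu$-strongly convex.

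**Step 3: the cohorts.** In round $r$, let the absent devices be the holders of the shortcuts crossing $r-1$. There are at most $s$ of them.

Call a device *closed at $t$* if it holds no edge crossing $t$. Let $V_t$ be the span of the first $t$ coordinates. If device $k$ is closed at $t$, then

$$H_kV_t\subseteq V_t,\qquad H_kw^*=-\nabla F_k(0)\in V_t.\tag{9}$$

The second claim holds because only edges at node $0$ contribute to the gradient at the origin.

In round $r$, the pool holding the unit edge $\{r-1,r\}$ is closed at $r$. Every other active device is closed at $r-1$.

Every edge in the last copy has its right endpoint beyond $R$, while $\sum_i\pi_i\le\frac83W$. Therefore

$$\sum_{i>R}(w_i^*)^2\ge\frac38\,4^{-\lceil R/n\rceil}\|w^*\|^2\ge\frac3{32}\,4^{-R/n}\|w^*\|^2.\tag{10}$$

**Step 4: arbitrary algorithms.** We now hide the coordinates by a random rotation. The simulation of adaptive queries by Gaussian vectors follows the idea of Chewi et al. (2023).

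Let $Q$ bound the number of queries, and put $d'=2d(Q+1)$. We work in the space of $d\times d'$ matrices. Let $X^*=w^*e_1^\top$, where $e_1$ is the first basis vector of $\mathbb R^{d'}$. For an orthogonal map $U$ of this space, give device $k$ the objective

$$Y\mapsto\tfrac12\big\langle U^{-1}Y-X^*,\ H_k(U^{-1}Y-X^*)\big\rangle .$$

These objectives have the common minimizer $UX^*$, and the conclusions of Steps 1 and 2 still hold.

For a subspace $\mathcal G\subseteq\mathbb R^{d'}$, define

$$\mathcal V(t,\mathcal G)=\{ve_1^\top:v\in V_t\}+\{X:\text{all rows of }X\text{ lie in }\mathcal G\}.$$

Suppose that device $k$ is closed at $t$. By (9), $\mathcal V(t,\mathcal G)$ is invariant under $H_k$ and contains $H_kX^*$. So if a query lies in $U\mathcal V(t,\mathcal G)$, then so do its gradient and its proximal points. These answers, and the function value, depend only on the restriction of $U$ to $\mathcal V(t,\mathcal G)$.

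Fix the algorithm's random seed. We sample $U$ gradually, keeping it defined on a subspace $\mathcal V=\mathcal V(t,\mathcal G)$. Initially $t=0$ and $\mathcal G=\{0\}$. A query $Y$ is processed as follows.

1. Draw a fresh standard Gaussian matrix $\Gamma$. Let $\Gamma_\perp$ be its component orthogonal to $\mathcal V$, and let $Y_\perp$ be the component of $Y$ orthogonal to $U\mathcal V$.
2. If $Y_\perp\ne0$, set $U(\Gamma_\perp/\|\Gamma_\perp\|)=Y_\perp/\|Y_\perp\|$.
3. Add the rows of $\Gamma$ to $\mathcal G$. Extend $U$ uniformly at random to an isometry on the enlarged $\mathcal V$, which contains $\Gamma_\perp$.

Now $Y\in U\mathcal V$, so the query can be answered.

Round $r$ begins with $t=r-1$. We first process all queries of the active devices that are closed at $r-1$. We then raise $t$ to $r$, extend $U$ uniformly, and process the queries of the remaining active devices. This order is valid because devices do not communicate during their local computation.

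The queries of an absent device are postponed until its next active round, and are omitted if there is none. They cannot affect any other party before then. Finally, we apply the three steps above to the output $\hat w$, and complete $U$ uniformly at random.

Every extension of $U$ draws a preimage or an image uniformly from the relevant orthogonal complement. This is the conditional law of a Haar-distributed map given the part already fixed. The completed map is therefore Haar distributed for each seed, and the simulation is a run of the algorithm on the corresponding problem.

At the end, $U^{-1}\hat w\in\mathcal V(R,\mathcal G)$, so its rows with index $i>R$ lie in $\mathcal G$. Row $i$ of $X^*$ is $w_i^*e_1^\top$. Hence

$$\|\hat w-UX^*\|^2\ge\operatorname{dist}(e_1,\mathcal G)^2\sum_{i>R}(w_i^*)^2 .$$

The space $\mathcal G$ lies in the span of $d(Q+1)=d'/2$ independent Gaussian vectors, so $\mathbb E\operatorname{dist}(e_1,\mathcal G)^2\ge\frac12$.

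By (10), the expected squared error is at least $\frac3{64}4^{-R/n}\|w^*\|^2$ on average over $U$. The same bound therefore holds for some fixed $U$. Rescale $X^*$ to have norm $D$, and use $3/64>1/22$. ∎

*Proof of Lemma 3.*

**Step 1: the shortcuts.** For each level $j=0,\dots,p$, divide $[0,n]$ into $2^{p-j}$ intervals of length $2^jh$. Join the endpoints of each interval by a shortcut of weight $2^{j/2}h$. Then

$$W=n+n\sum_{j=0}^p2^{-j/2}\le5n .$$

Each shortcut of level $j$ will have

$$s_j=\left\lfloor\frac s{2(j+1)^2}\right\rfloor$$

holders. The hypothesis gives $s_j\ge p+1$ and $s_j\ge s/(4(j+1)^2)$. At most one shortcut of each level crosses a given $t$, and $\sum_js_j\le s$. The first admissibility condition therefore holds.

**Step 2: the holders.** Given a set $Z$ of absent devices, call a shortcut *dead* if at least half of its holders lie in $Z$. We claim that the holders can be chosen so that every $Z$ with $|Z|\le s$ leaves at most $64(j+1)^2$ shortcuts of level $j$ dead. The argument is the usual random construction of a cover-free family.

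Fix $j$, and choose the holder sets independently and uniformly among the $s_j$-subsets of $\mathcal P_2$. It suffices to consider $|Z|=s$. Let $\lambda=N/s\ge256$. For a fixed $Z$, a shortcut is dead with probability at most

$$2^{s_j}(4/\lambda)^{s_j/2}\le\lambda^{-s_j/4}.$$

There are at most $2^p\le\lambda^{s_j/8}$ shortcuts at this level, and at most $(e\lambda)^s\le\lambda^{2s}$ sets $Z$. The probability that some $Z$ leaves at least $q$ of these shortcuts dead is thus at most

$$\lambda^{2s}\cdot\lambda^{qs_j/8}\cdot\lambda^{-qs_j/4}=\lambda^{2s-qs_j/8}.$$

This is less than $1$ for $q=\lfloor16s/s_j\rfloor+1$. Since $16s/s_j\le64(j+1)^2$, a suitable choice exists. Make such a choice at every level.

**Step 3: the paths.** Fix $S$ with $|S|\ge N-s$, let $Z$ be its complement, and fix a node $i$. Call an interval *usable* if it lies in $[0,i]$ and its shortcut is not dead. The maximal usable intervals have disjoint interiors. Their shortcuts, together with the unit edges of $[0,i]$ that they do not cover, form a path from $0$ to $i$.

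If a shortcut of level $j<p$ is on this path, then its parent interval is either dead or contains $i$ in its interior. At most one interval per level contains $i$ in its interior. The path therefore has at most $2(64(j+2)^2+1)$ shortcuts of level $j$, and this bound also holds for $j=p$. Each of them has resistance at most

$$\frac{N}{2^{j/2}h\cdot s_j/2}\le\frac{8(j+1)^2N}{2^{j/2}hs}\le8h(j+1)^22^{-j/2}.$$

Similarly, each unit edge on the path lies in an interval of level $0$ that is either dead or contains $i$ in its interior. There are at most $65h$ such edges. The total resistance is at most

$$h\Big(520+16\sum_{j\ge0}\big(64(j+2)^2+1\big)(j+1)^22^{-j/2}\Big)=:C_0h .$$

The series converges, so $C_0$ is a universal constant. ∎
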